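\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bt}{\boldsymbol t}
\newcommand{\bZ}{\boldsymbol Z}
\newcommand{\bomega}{\boldsymbol\omega}
\newcommand{\bOne}{\mathbf 1}

\title{The Cost of Combining Stratumwise $P$-values in Exact Inference for the Average Treatment Effect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a stratified experiment with binary outcomes, a conservative confidence set for the average treatment effect (ATE) can be found by testing within strata and combining the $P$-values.
We determine how much precision this costs when both the $P$-values and the combining function are chosen optimally.
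With $n$ subjects in $K$ strata of equal size, a direct analysis has precision of order $n^{-1/2}$.
If one combined test supplies both endpoints of the interval, the best possible worst-case width has order $K^{1/2}n^{-1/2}$.
If each endpoint has its own test, the best possible worst-case distance from an endpoint to the ATE is asymptotically $z^{1/2}(K/3)^{1/4}n^{-1/2}$, where $z$ is the usual sum of normal quantiles for level and power.
We also find the sharp constant for unequal strata.
It is attained by randomized $P$-values and a combining function close to Edgington's sum, with weights proportional to the cube roots of the stratum sizes.
Without randomization, no combined test is uniformly consistent when the strata have bounded size.
\end{abstract}

\section{Introduction}

In a stratified binary experiment, $n$ subjects are divided into $K$ strata, treatment is randomized separately in each, and every response is 0 or 1.
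Because the strata are independent, it is tempting to analyze them one at a time and pool the results with a classical rule for combining $P$-values.
This paper finds how much precision any such analysis must give up.

\subsection{Combining tests across strata}

Li, Spertus, and Stark (2025) carry the exact intervals of Rigdon and Hudgens (2015) and Li and Ding (2016) over to stratified experiments.
Their \emph{stratified permutation test} (SPT) searches the potential outcome tables of all strata jointly, at a cost exponential in $K$.
Their \emph{combined permutation test} (CPT) is much cheaper.
It finds a $P$-value for each possible effect in each stratum, and retains a value of the ATE if some vector of stratum effects with that average passes Fisher's combination test.
CPT is wider than SPT in eleven of their twelve main scenarios, and four other combining functions usually do worse than Fisher's.

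Could better stratumwise tests, or a better combining function, close the gap?
We show that they cannot, and we compute the gap that remains.

\subsection{Optimality of combining functions}

Birnbaum (1954) singled out monotonicity as the basic requirement on a combining function, and Littell and Folks (1973) showed that Fisher's function is Bahadur optimal for fixed $K$.
Those results concern a single intersection hypothesis.
Inference about an average requires a union of intersections, as in the stratified election audits of Ottoboni et al.\ (2018).
Spertus and Stark (2022) compare Fisher's function numerically with products of supermartingales in that setting.
It is known that conservative $P$-values weaken combined tests (Zhao, Small, and Su, 2019) and that randomization can reduce conservativeness under composite nulls (Dickhaus, 2013).

The closest lower bounds we know of are those of Szab\'o et al.\ (2023), who study detection of a $d$-dimensional normal mean from one real summary per study.
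Their null hypothesis is simple.
Their loss comes from compressing $d$ dimensions into one, affects e-values as well as $P$-values, and does not change the rate when $d$ is bounded.
Here the parameter in each stratum is a scalar, and e-values attain the usual rate.
The loss arises because the variance of the estimated effect is not identified, a fact that goes back to Neyman (1923); see Robins (1988) for binary outcomes.

We make three contributions:
\begin{enumerate}[i.]
\item We show that an interval obtained from a single combined test loses a factor of order $K^{1/2}$, whatever the $P$-values and the monotone combining function.
\item We show that an optimal one-sided combined test loses a factor of order $K^{1/4}$, find the sharp constant, and construct finite-sample valid tests that attain it asymptotically.
\item We determine what changes if randomization is forbidden, or if the combining function may depend on the hypothesized effects.
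\end{enumerate}

\section{Notation}\label{sec:notation}

Stratum $k$ has $n_k$ subjects.
A simple random sample of $m_k$ of them is treated, $0<m_k<n_k$, independently across strata.
Subject $j$ in stratum $k$ has fixed potential outcomes $y_{kj}(1),y_{kj}(0)\in\{0,1\}$, effect $\delta_{kj}:=y_{kj}(1)-y_{kj}(0)$, treatment indicator $Z_{kj}$, and response $Y_{kj}:=y_{kj}(Z_{kj})$.
The \emph{population} $\by$ lists all the potential outcomes.
It is a \emph{no-effect population} if every $\delta_{kj}=0$.

The total effect in stratum $k$ is $T_k:=\sum_j\delta_{kj}$, and the ATE is $\tau:=\sum_kT_k/n$.
Let $D_k$ be $n_k$ times the difference between the treated and control mean responses in stratum $k$.
Then $\EE D_k=T_k$, and $\hat\tau:=\sum_kD_k/n$ is unbiased for $\tau$.

A \emph{combined test} at level $\alpha$ has two ingredients.
\begin{enumerate}
\item For each $k$ and each integer $t\in[-n_k,n_k]$, a $P$-value $p_k(t)\in[0,1]$.
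It may be any function of the assignments and responses in stratum $k$ and of a random seed $\omega_k$, provided
\[
\PP_{\by}\{p_k(T_k)\le u\}\le u\qquad\text{for all $\by$ and all $u\in[0,1]$.}
\]
The seeds $\bomega=(\omega_k)$ are independent of each other and of the assignments $\bZ$.
\item A Borel acceptance region $A\subset[0,1]^K$ of volume at least $1-\alpha$ that is \emph{increasing}: raising a coordinate of a point of $A$ gives a point of $A$.
\end{enumerate}
Both may depend on the whole design.
The resulting confidence set is
\[
\mathcal C:=\Big\{\tfrac1n\textstyle\sum_kt_k:\ (p_1(t_1),\dots,p_K(t_K))\in A\Big\}.
\]
CPT has this form for every monotone combining function and every test statistic, with full or Monte Carlo randomization $P$-values.

If $P_1,\dots,P_K$ are independent and $\PP\{P_k\le u\}\le Q_k(u)$ for distribution functions $Q_k$ on $[0,1]$, then quantile coupling gives
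\begin{equation}\label{eq:mono}
\PP\{(P_1,\dots,P_K)\in A\}\ge(Q_1\times\dots\times Q_K)(A).
\end{equation}
In particular, $\mathcal C$ covers $\tau$ with probability at least $1-\alpha$.

The \emph{width} of $\mathcal C$ is $\max\mathcal C-\min\mathcal C$, and its lower endpoint is $L:=\min\mathcal C$.
An empty set has width 0 and $L=\infty$.
For $\beta\in(\alpha,1)$, the \emph{margin} of the test is
\[
e_\beta:=\inf\big\{x:\ \PP_{\by}\{L\ge\tau(\by)-x\}\ge\beta\text{ for all }\by\big\}.
\]
This is the worst-case $\beta$ quantile of excess length, the criterion of Armstrong and Koles\'ar (2018).
Upper endpoints are handled by exchanging the response labels.

The design is \emph{$\gamma$-regular} if $\min(m_k,n_k-m_k)\ge\max(2,\gamma n_k)$ for all $k$, where $\gamma>0$.
Our upper bounds assume regularity; our lower bounds do not.
If both arms have at least $\gamma n_k$ subjects, Hoeffding's (1963) bound for sampling without replacement, applied to each arm, and the Cauchy--Schwarz inequality give
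\begin{equation}\label{eq:mgf}
\EE\exp\{\lambda(D_k-T_k)\}\le\exp\{\lambda^2n_k/(2\gamma)\},\qquad\lambda\in\mathbb R.
\end{equation}
Hence $\Var D_k\le n_k/\gamma$.
This provides two benchmarks of order $n^{-1/2}$.
By Chebyshev's inequality, every value retained by the full randomization SPT is within $(\alpha\gamma n)^{-1/2}$ of $\hat\tau$.
And multiplying the stratumwise e-values $\exp\{\lambda(D_k-t_k)-\lambda^2n_k/(2\gamma)\}$ gives the lower confidence bound
\begin{equation}\label{eq:hoeffding}
\hat\tau-\sqrt{2\log(1/\alpha)/(\gamma n)}.
\end{equation}
Freidling (2026) develops concentration intervals of this kind for stratified experiments.

\section{Intervals from a Single Combined Test}

\subsection{Two explanations of the same data}

Any data set is consistent with treatment affecting nobody, and also with treatment affecting everybody.
Under the second explanation, the total effect in stratum $k$ is
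\[
R_k:=\sum_j(2Z_{kj}-1)(2Y_{kj}-1).
\]
The $P$-values for the two totals are $U_k:=p_k(0)$ and $V_k:=p_k(R_k)$.

In the \emph{coin model}, the responses $Y_{kj}$ are independent fair coins, independent of $(\bZ,\bomega)$.
This amounts to drawing a no-effect population uniformly at random and then running the experiment.
A lower bound on an expectation in the coin model therefore holds for at least one fixed no-effect population.

\begin{lemma}\label{lem:two}
In the coin model, the triples $(U_k,V_k,R_k)$ are independent, $R_k$ is a sum of $n_k$ independent fair signs, and for all $u\in[0,1]$,
\begin{equation}\label{eq:two}
\PP\{U_k\le u\}\le u,\qquad\PP\{V_k\le u\mid R_k\}\le u.
\end{equation}
\end{lemma}

\begin{proof}
Each triple is a function of its own stratum.
The first inequality follows by conditioning on the no-effect population.
Given $(\bZ,\bomega)$, the signs $(2Z_{kj}-1)(2Y_{kj}-1)$ are independent and fair.
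Let $\by'$ be the unique population whose effects are these signs.
Then $\by'$ is independent of $(\bZ,\bomega)$, produces the responses $Y_{kj}$ under $\bZ$, and has stratum totals $R_k$.
Conditioning on $\by'$ gives the second inequality.
\end{proof}

\subsection{The smallest possible width}

\begin{theorem}\label{thm:width}
Let $\alpha<1/4$.
For every design and every combined test, there is a no-effect population for which
\[
\EE_{\by}\operatorname{width}(\mathcal C)\ge\frac{1-2\sqrt\alpha}{2\sqrt2}\cdot\frac{\sum_k\sqrt{n_k}}{n}.
\]
In $\gamma$-regular designs, full randomization CPT with a weighted Fisher function has width at most a constant, depending on $\alpha$ and $\gamma$, times $\sum_k\sqrt{n_k}/n$.
\end{theorem}

\begin{proof}
In the coin model, let $E$ be the event that both $(U_k)$ and $(V_k)$ lie in $A$.
By (\ref{eq:mono}) and (\ref{eq:two}), $\PP(E^c)\le2\alpha$.

Suppose $E$ occurs.
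Start from the accepted vector $\bt=0$ and change $t_k$ to $R_k$ in any set of strata with $V_k\ge U_k$.
The new vector is accepted, because $A$ is increasing.
Doing this once for those strata with $R_k>0$ and once for those with $R_k<0$ shows that
$n\operatorname{width}(\mathcal C)\ge\sum_k|R_k|\bOne\{V_k\ge U_k\}$.
Starting instead from $\bt=(R_k)$ gives the same bound with $\bOne\{V_k<U_k\}$.
Averaging the two bounds,
\[
n\,\EE\operatorname{width}(\mathcal C)\ge\frac12\sum_k\EE|R_k|\bOne_E
\ge\frac12\sum_k\Big(\sqrt{n_k/2}-\sqrt{2\alpha n_k}\Big).
\]
The last step uses $\EE|R_k|\ge\sqrt{n_k/2}$ (Szarek, 1976) and the Cauchy--Schwarz inequality on $E^c$.

The CPT $P$-value $p_k(t)$ is the largest chance, over tables with total effect $t$ that are compatible with the data, of a value of $|D_k-t|$ at least as large as the one observed.
By (\ref{eq:mgf}), $p_k(t)\le2\exp\{-\gamma(D_k-t)^2/(2n_k)\}$, so
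\[
|D_k-t|\le\sqrt{2n_k/\gamma}\,\{1-\log p_k(t)\}.
\]
Accept when $-\sum_k\sqrt{n_k}\log p_k$ is at most its $1-\alpha$ quantile for uniform $P$-values.
By Markov's inequality, that quantile is at most $\sum_k\sqrt{n_k}/\alpha$.
Every point of $\mathcal C$ is therefore within $\sqrt{2/\gamma}\,(1+1/\alpha)\sum_k\sqrt{n_k}/n$ of $\hat\tau$.
\end{proof}

For equal strata the order is $\sqrt{K/n}$, and CPT as originally proposed attains it.

\section{One-Sided Combined Tests}

A test that supplies only one endpoint is not limited by Theorem~\ref{thm:width}.
Two such tests, each at level $\alpha/2$, give a $1-\alpha$ interval.
Our main result says how well this can work.

\subsection{The smallest possible margin}

Let $\Phi$ be the standard normal distribution function, and define
\[
z:=\Phi^{-1}(1-\alpha)+\Phi^{-1}(\beta),\qquad
M:=\sum_kn_k^{2/3},\qquad
\rho:=\frac{\max_kn_k^{1/3}}{\sqrt M}.
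\]
For equal strata, $\rho=K^{-1/2}$.
In general $n\le\rho M^{3/2}$, so $\sqrt n=o(M^{3/4})$ when $\rho\to0$.

\begin{theorem}\label{thm:main}
Fix $0<\alpha<\beta<1$, consider any sequence of designs with $\rho\to0$, and let
\[
e^*:=\frac{\sqrt z}{3^{1/4}}\cdot\frac{\big(\sum_kn_k^{2/3}\big)^{3/4}}{n}.
\]
\begin{enumerate}[(a)]
\item Every sequence of combined tests has $\liminf e_\beta/e^*\ge1$, even if the margin is evaluated only on no-effect populations.
\item If the designs are $\gamma$-regular for a fixed $\gamma$, Algorithm~\ref{alg} with parameter $\eta>0$ has
$\limsup e_\beta/e^*\le(1+12\eta+4\pi^2\eta^2)^{1/4}$.
\end{enumerate}
Thus in regular designs the infimum of the margin over all combined tests is $(1+o(1))e^*$.
\end{theorem}

The proofs are in Appendices~\ref{app:lower} and~\ref{app:upper}.
For equal strata, $e^*=\sqrt z\,(K/3)^{1/4}/\sqrt n$.
The strata may stay small or grow at any rate, and the constant does not depend on the allocation ratios.
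For unequal strata, the precisions of a single combined test, a one-sided combined test, and SPT are governed by the $\ell_1$, $\ell_{4/3}$, and $\ell_2$ norms of $(\sqrt{n_k}/n)_{k=1}^K$, respectively.

Here is the informal reason for the formula.
The data can leave $\Var D_k$ ambiguous by $n_k$.
A $P$-value must be conservative at every threshold, so it must use the larger variance in one tail and the smaller variance in the other.
This shifts every stratum's contribution in the same direction, and the shifts add.
Adding noise that is uniform on an interval of length $w_k$ reduces the shift to about $n_k/(2w_k)$, while the noise adds only in quadrature.
The minimum of
\[
\sum_k\frac{n_k}{2w_k}+z\Big(\sum_k\frac{w_k^2}{12}\Big)^{1/2}
\]
is $ne^*$, attained with $w_k\propto n_k^{1/3}$.

\subsection{An optimal combined test}

For $\eta>0$, let
\[
g_\eta(u):=\frac12-u+\eta\log\frac{1-u}{u}.
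\]
This is Edgington's (1972) score plus a small multiple of the logit score of Mudholkar and George (1979).
If $W$ is uniform on $(0,1)$, then $g_\eta(W)$ has survival function $\bar F:=g_\eta^{-1}$, mean 0, and variance $\sigma^2:=1/12+\eta+\pi^2\eta^2/3$.
Its density $f$ and the ratio $\ell:=f'/f$ are
\begin{equation}\label{eq:f}
f(x)=\frac{u(1-u)}{u(1-u)+\eta},\qquad
\ell(x)=\frac{\eta(2u-1)}{\{u(1-u)+\eta\}^2},\qquad u=\bar F(x).
\end{equation}
Let $\hat s_{k1}^2$ and $\hat s_{k0}^2$ be the sample variances in the two arms of stratum $k$, and set
\[
N_k:=n_k^2\Big(\frac{\hat s_{k1}^2}{m_k}+\frac{\hat s_{k0}^2}{n_k-m_k}\Big),\qquad
\hat v_k:=\frac{n_k-1}{n_k}N_k+\frac{D_k^2}{n_k}.
\]
Neyman's (1923) formula states that
$\EE N_k-\Var D_k=\frac{n_k}{n_k-1}(\sum_j\delta_{kj}^2-T_k^2/n_k)$.
Since sample variances of binary data are at most $1/2$, in a $\gamma$-regular design
\begin{equation}\label{eq:v}
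\EE\hat v_k-\Var D_k=\sum_j\delta_{kj}^2\in[0,n_k],\qquad
0\le\hat v_k\le(1+1/\gamma)n_k.
\end{equation}

\begin{algorithm}\label{alg}
Input: data from a regular design, and $\alpha$, $\beta$, $\eta$.

Output: a combined test at level $\alpha$.
\begin{enumerate}
\item Set $\kappa\leftarrow(2z\sigma)^{-1/2}$ and $w_k\leftarrow\kappa M^{1/4}n_k^{1/3}$.
\item Draw $G_1,\dots,G_K$ independently from $f$, and set
\[
B_k\leftarrow\frac{\hat v_k\,\ell(G_k)-n_k\,\ell(G_k)_+}{2w_k},\qquad
S_k\leftarrow D_k+w_kG_k+B_k-c_k.
\]
Here $c_k$ is the least nonnegative constant for which
\begin{equation}\label{eq:c}
\PP_{\by}\{S_k-T_k\ge w_kx\}\le\bar F(x)\qquad\text{for all $x$ and all $\by$.}
\end{equation}
\item Set $p_k(t)\leftarrow\bar F((S_k-t)/w_k)$.
\item Accept if every $p_k>0$ and $\sum_kw_kg_\eta(p_k)\le q$, where $q$ is the $1-\alpha$ quantile of the distribution of $\sum_kw_kG_k$.
\end{enumerate}
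\end{algorithm}

The constant $c_k$ exists because $D_k-T_k+B_k$ is bounded and $\bar F$ is continuous.
It does not depend on the data, and it involves only the $O(n_k^3)$ potential outcome tables of one stratum.
By (\ref{eq:c}) the $P$-values are valid, so the test has level $\alpha$ at every sample size.
No search over stratum effects is needed: since $w_kg_\eta(p_k(t))=S_k-t$, the set $\mathcal C$ consists of the multiples of $1/n$ in $[-1,1]$ that are at least $(\sum_kS_k-q)/n$.

\section{Illustration}

Take balanced strata of equal size, $\alpha=0.025$, and $\beta=1/2$.
With large strata and response rates near $1/2$, the Wald bound lies about $1.96/\sqrt n$ below $\hat\tau$.
The conservative bound (\ref{eq:hoeffding}) lies $3.84/\sqrt n$ below $\hat\tau$, whatever $K$ is.
For $K=50$, $200$, and $1000$, the values of $\sqrt n\,e^*$ are $2.83$, $4.00$, and $5.98$.
These are leading terms, not simulation results.
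Theorem~\ref{thm:main} makes no claim about experiments with only a few strata.

\section{Extensions}

The two theorems in this section are proved in Appendix~\ref{app:ext}.
As before, $\alpha<\beta$ are fixed.

\subsection{Nonrandomized $P$-values}

With small strata, the noise in Algorithm~\ref{alg} cannot be dispensed with.

\begin{theorem}\label{thm:nonrandom}
Suppose every $n_k\le s$ for a fixed $s$, and the $P$-values do not use the seeds.
Then every sequence of combined tests with $K\to\infty$ has $\liminf e_\beta\ge4^{-s}/(2s)>0$.
\end{theorem}

\subsection{Combining functions that depend on the hypothesis}

One might tailor the combining function to the vector $\bt=(t_k)$ being tested, for instance through its weights.
A \emph{tailored} combined test accepts $\bt$ when $(p_k(t_k))\in A_{\bt}$, where each $A_{\bt}$ is increasing and has volume at least $1-\alpha$.

\begin{theorem}\label{thm:tailored}
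Consider $\gamma$-regular designs with $K$ strata of size $s$.
There are positive constants $c,C,K_0$, depending only on $\alpha,\beta,\gamma$, such that for $K,s\ge K_0$ the infimum of $e_\beta$ over tailored combined tests lies between $c$ and $C$ times
\[
\min(K^{1/4},s^{1/2})/\sqrt n.
\]
\end{theorem}

Tailoring therefore improves the order only when $K$ is much larger than $s^2$.
In that range the best order is $K^{-1/2}$, the precision available from a single binary observation per stratum.

\subsection{Matched pairs}

Pairs are not regular, but the same proofs show that the optimal margin for $K$ pairs is $(1+o(1))\sqrt z\,(3K)^{-1/4}$.
For the upper bound, set $\hat v_k=4$ and replace $n_k$ by 4 in $M$, $w_k$, and $B_k$.
Since (\ref{eq:mgf}) holds with $n_k/\gamma=4$, we have $0\le\EE\hat v_k-\Var D_k\le4$, and Appendix~\ref{app:upper} applies with this replacement.
For the lower bound, let $Y_{k1}$ be a fair coin and put $Y_{k2}=1-Y_{k1}$.
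The two signs in the proof of Lemma~\ref{lem:two} are then equal, fair, and independent of $(\bZ,\bomega)$.
So (\ref{eq:two}) holds with $R_k=\pm2$, and Appendix~\ref{app:lower} applies with $\EE R_k^2=4$ in place of $n_k$.

\section{Conclusions}

The gap between CPT and SPT is inherent in combining $P$-values.
Among intervals based on one combined test, CPT already has the best order for equal strata.
Separate randomized tests for the two endpoints reduce the loss from $K^{1/2}$ to $K^{1/4}$, and no further.

Algorithm~\ref{alg} serves to show that the lower bound is sharp, and we do not recommend it in practice.
With many strata it is better to pool estimates or e-values, as (\ref{eq:hoeffding}) does, which can also be done one stratum at a time.
Our bounds do not cover rules that use the data beyond the $P$-values, or rules calibrated to the actual null distributions of the $P$-values instead of the uniform distribution.
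We have not found the sharp constants in Theorems~\ref{thm:width}, \ref{thm:nonrandom}, and~\ref{thm:tailored}.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Armstrong, T.\,B. and Koles\'ar, M. (2018). Optimal inference in a class of regression models. \emph{Econometrica} 86.

Birnbaum, A. (1954). Combining independent tests of significance. \emph{J. Amer. Statist. Assoc.} 49.

Dickhaus, T. (2013). Randomized $p$-values for multiple testing of composite null hypotheses. \emph{J. Statist. Plann. Inference} 143.

Edgington, E.\,S. (1972). An additive method for combining probability values from independent experiments. \emph{J. Psychology} 80.

Freidling, T. (2026). Randomization inference with concentration inequalities. arXiv:2609.18586.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58.

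Li, J., Spertus, J., and Stark, P.\,B. (2025). Exact and conservative inference for the average treatment effect in stratified experiments with binary outcomes. arXiv:2508.03834.

Li, X. and Ding, P. (2016). Exact confidence intervals for the average causal effect on a binary outcome. \emph{Statist. Med.} 35.

Littell, R.\,C. and Folks, J.\,L. (1973). Asymptotic optimality of Fisher's method of combining independent tests II. \emph{J. Amer. Statist. Assoc.} 68.

Mudholkar, G.\,S. and George, E.\,O. (1979). The logit statistic for combining probabilities. In \emph{Optimizing Methods in Statistics}. Academic Press.

Neyman, J. (1923). On the application of probability theory to agricultural experiments. Translated in \emph{Statist. Sci.} 5 (1990).

Ottoboni, K., Stark, P.\,B., Lindeman, M., and McBurnett, N. (2018). Risk-limiting audits by stratified union-intersection tests of elections (SUITE). arXiv:1809.04235.

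Rigdon, J. and Hudgens, M.\,G. (2015). Randomization inference for treatment effects on a binary outcome. \emph{Statist. Med.} 34.

Robins, J.\,M. (1988). Confidence intervals for causal parameters. \emph{Statist. Med.} 7.

Schlag, K.\,H. (2008). A new method for constructing exact tests without making any assumptions. Working paper, Universitat Pompeu Fabra.

Spertus, J.\,V. and Stark, P.\,B. (2022). Sweeter than SUITE: Supermartingale stratified union-intersection tests of elections. In \emph{E-Vote-ID 2022}.

Szab\'o, B., van der Vaart, A., Vuursteen, L., and van Zanten, H. (2023). Optimal testing using combined test statistics across independent studies. arXiv:2310.19541.

Szarek, S.\,J. (1976). On the best constants in the Khinchin inequality. \emph{Studia Math.} 58.

Zhao, Q., Small, D.\,S., and Su, W. (2019). Multiple testing when many $p$-values are uniformly conservative. \emph{J. Amer. Statist. Assoc.} 114.
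\par}

\appendix

\section{The Lower Bound on the Margin}\label{app:lower}

In each stratum we choose one of the two explanations after seeing the data.
The choice will make the hypothesized effect negative on average while keeping the chosen $P$-value nearly conservative.
Its existence follows from a standard form of linear programming duality.

\begin{lemma}\label{lem:dual}
Let $\Pi$ be the set of $[0,1]$-valued random variables on a probability space.
Let $F$ and $F_i$, $i\in I$, be maps on $\Pi$ of the form $\pi\mapsto c+\EE\pi X$ with $X$ bounded.
Suppose $\max_\pi\{F(\pi)+\sum_i\lambda_iF_i(\pi)\}\ge d$ for every finitely supported $\lambda\ge0$.
Then some $\pi\in\Pi$ has $F(\pi)\ge d$ and $F_i(\pi)\ge0$ for all $i$.
\end{lemma}

\begin{proof}
The set $\Pi$ is weakly compact in $L^2$ and the maps are weakly continuous, so we may assume that $I$ is finite.
The image of $\Pi$ under $(F-d,(F_i))$ is compact and convex.
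If it misses the nonnegative orthant, some nonnegative vector $(\lambda_0,\lambda)$ has uniformly negative inner product with it.
This remains true after a small increase in $\lambda_0$.
Dividing by $\lambda_0$ then contradicts the hypothesis.
\end{proof}

We use three pieces of notation.
First, for $a\in[0,1]$, let $Q_a(u):=u+au(1-u)$, the distribution function on $[0,1]$ with density $1+a(1-2u)$.
Second, let
\[
\Gamma(X):=\tfrac12\EE|X-X'|=\int F_X(x)\{1-F_X(x)\}\,dx,
\]
where $X'$ is an independent copy of $X$ and $F_X$ is its distribution function.
The triangle inequality shows that $\Gamma$ is subadditive.
Third, for a bounded variable $R$ with
\begin{equation}\label{eq:R}
\EE R=0,\qquad\EE R^2=s,\qquad\EE R^4\le3s^2,
\end{equation}
let $h(x):=\EE(x-R)_+-x_+\ge0$.
A sum of $s$ independent fair signs satisfies (\ref{eq:R}).
Taylor's formula gives $\EE\Psi(R)-\Psi(0)=\int\Psi''h$ for $\Psi\in C^2$.
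Taking $\Psi(x)=x^2$ and $x^4$ shows that $2h/s$ is the density of a variable $H$, and that
\begin{equation}\label{eq:H}
\EE\Psi(R)-\Psi(0)=\frac s2\,\EE\Psi''(H),\qquad\EE H^2=\frac{\EE R^4}{6s}\le\frac s2.
\end{equation}
Below, $H$ and a uniform variable $W$ are independent of each other and of everything else.

\begin{lemma}\label{lem:select}
Let $(U,V,R)$ satisfy (\ref{eq:two}) and (\ref{eq:R}), and let $a\in[0,1]$.
There is a variable $J\in\{0,1\}$, a function of $(U,V,R)$ and independent randomness, such that $P:=(1-J)U+JV$ satisfies
\[
\PP\{P\le u\}\le Q_a(u)\ \text{ for all }u,\qquad
\EE(-JR)\ge\sqrt{as/3}-a\sqrt s/2.
\]
\end{lemma}

\begin{proof}
\emph{1. Pass to the dual problem.}
Let $\pi$ be the conditional probability that $J=1$ given $(U,V,R)$.
Apply Lemma~\ref{lem:dual} with $F=\EE(-JR)$ and $F_u=Q_a(u)-\PP\{P\le u\}$.
Given multipliers $\lambda_u\ge0$, put
\[
g(p):=\sum_u\lambda_u\bOne\{p\le u\},\qquad G:=g(W),\qquad S:=\min\{g(U),R+g(V)\}.
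\]
Then $\EE G=\sum_u\lambda_uu$ and $\Gamma(G)=\sum_u\lambda_uu(1-u)$.
Maximizing over $\pi$ pointwise,
\begin{equation}\label{eq:lagrange}
\max_\pi\Big\{F+\sum_u\lambda_uF_u\Big\}=b+a\Gamma(G),\qquad b:=\EE G-\EE S.
\end{equation}

\emph{2. A concentrated $G$ makes $b$ large.}
Because $g$ is nonincreasing, (\ref{eq:two}) shows that $S$ is stochastically smaller than both $G$ and $G+R$.
Fix $x$ and let $\psi(v):=\min(v,x)$.
Both $v-\psi(v)$ and $\psi(v)$ are nondecreasing, so
\begin{equation}\label{eq:chain}
\EE\psi(G)-b\le\EE\psi(S)\le\EE\psi(G+R).
\end{equation}
Hence $b\ge\EE\psi(G)-\EE\psi(G+R)=\EE h(x-G)$.
The right side is $s/2$ times the density of $X:=G+H$ at $x$.
If $f^*$ is the supremum of that density, then $b\ge sf^*/2$.

\emph{3. A diffuse $G$ makes $\Gamma(G)$ large.}
We have
\[
\Gamma(X)\ge\frac1{f^*}\int F_X(1-F_X)\,dF_X=\frac1{6f^*}.
\]
Also $\Gamma(H)\le\frac12(2\EE H^2)^{1/2}\le\sqrt s/2$ by (\ref{eq:H}).
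Subadditivity now gives
\[
b+a\Gamma(G)\ge\frac{sf^*}2+\frac a{6f^*}-\frac{a\sqrt s}2\ge\sqrt{\frac{as}3}-\frac{a\sqrt s}2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:np}
Fix $\mu\in(0,z)$.
Suppose $\sum_ka_k^2=3\mu^2$ and $\max_ka_k\to0$, and let $Q:=\prod_kQ_{a_k}$.
Then $\liminf\inf_AQ(A)>1-\beta$, where the infimum is over Borel sets of volume at least $1-\alpha$.
\end{lemma}

\begin{proof}
The log density of $Q$ is $\Lambda=\sum_k\log\{1+a_k(1-2u_k)\}$.
Under the uniform law $Q^0$, each $1-2u_k$ has mean 0 and variance $1/3$; under $Q$ its mean is $a_k/3$.
Expanding the logarithm and applying the Lindeberg theorem, $\Lambda$ converges in law to $N(-\mu^2/2,\mu^2)$ under $Q^0$ and to $N(\mu^2/2,\mu^2)$ under $Q$.
The Neyman--Pearson inequality gives, for every $x$,
\[
Q(A^c)\le Q\{\Lambda>x\}+e^x(\alpha-Q^0\{\Lambda>x\}).
\]
At $x=\mu\Phi^{-1}(1-\alpha)-\mu^2/2$, the right side tends to $\Phi(\mu-\Phi^{-1}(1-\alpha))<\beta$.
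\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Work in the coin model.
Fix $\mu\in(0,z)$ and set $a_k:=\sqrt3\,\mu n_k^{1/3}/\sqrt M$.
Then $\sum_ka_k^2=3\mu^2$ and $\max_ka_k=\sqrt3\mu\rho\to0$.
Apply Lemma~\ref{lem:select} independently in each stratum, with $s=n_k$ and $a=a_k$, and put $t_k:=J_kR_k$.
The selected $P$-value is $p_k(t_k)$.
By (\ref{eq:mono}) and Lemma~\ref{lem:np}, the probability that $\bt$ is accepted has lower limit greater than $1-\beta$.
When $\bt$ is accepted, $nL\le\sum_kt_k$.
Moreover,
\[
-\EE\sum_kt_k\ge(1-o(1))\sum_k\sqrt{a_kn_k/3}=(1-o(1))\,3^{-1/4}\sqrt\mu\,M^{3/4},
\]
and $\Var\sum_kt_k\le\sum_k\EE R_k^2=o(M^{3/2})$.
For any $\mu'\in(0,\mu)$, Chebyshev's inequality shows that eventually
\[
\PP\big\{nL<-3^{-1/4}\sqrt{\mu'}\,M^{3/4}\big\}>1-\beta.
\]
The same inequality holds for some fixed no-effect population, for which $\tau=0$.
Thus $\liminf e_\beta/e^*\ge\sqrt{\mu'/z}$.
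Let $\mu'$ and $\mu$ increase to $z$.
\end{proof}

\section{The Margin of Algorithm~\ref{alg}}\label{app:upper}

In this appendix, constants depend only on $\eta$ and $\gamma$.
The correction $B_k$ does nearly all the work of making the $P$-values valid, so that $c_k$ is negligible.

\begin{lemma}\label{lem:c}
There are $\varepsilon_0>0$ and $C$ such that $c_k\le C\varepsilon_kn_k/w_k$ whenever $\varepsilon_k:=\sqrt{n_k}/w_k\le\varepsilon_0$.
\end{lemma}

\begin{proof}
By (\ref{eq:f}), $\ell$ is a smooth function of $u\in[0,1]$, and $|du/dx|=f\le1$.
So $|\ell|\le1/\eta$ and $\ell'$ is bounded.
Consequently
\begin{equation}\label{eq:smooth}
e^{-|d|/\eta}\le f(x+d)/f(x)\le e^{|d|/\eta},\qquad|f''|=|\ell'+\ell^2|f\le Cf.
\end{equation}
Fix $\by$, write $\varepsilon:=\varepsilon_k$, and put
\[
X:=\frac{D_k-T_k}{w_k},\qquad\xi(x):=\frac{\hat v_k\ell(x)-n_k\ell(x)_+}{2w_k^2}.
\]
Then $(S_k+c_k-T_k)/w_k=X+G_k+\xi(G_k)$, and $G_k$ is independent of $(X,\xi)$.
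By (\ref{eq:v}), both $\sup|\xi|$ and the Lipschitz constant of $\xi$ are at most $C\varepsilon^2$.
For small $\varepsilon$, the map $v\mapsto v+\xi(v)$ is therefore an increasing bijection of $\mathbb R$.
Fix $x$ and let $\Delta$ be the unique solution of $\Delta=X+\xi(x-\Delta)$.
Then
\[
\PP\{X+G_k+\xi(G_k)\ge x\}=\EE\bar F(x-\Delta).
\]
Since $|\Delta-X|\le C\varepsilon^2$, $|\Delta-X-\xi(x)|\le C\varepsilon^2|\Delta|$, and $\EE X=0$, (\ref{eq:mgf}) gives
\[
\EE\Delta=\EE\xi(x)+O(\varepsilon^3),\quad
\EE\Delta^2=\EE X^2+O(\varepsilon^3),\quad
\EE|\Delta|^3e^{|\Delta|/\eta}=O(\varepsilon^3),
\]
uniformly in $x$ and $\by$.
Taylor's theorem and (\ref{eq:smooth}) yield
\[
\EE\bar F(x-\Delta)\le\bar F(x)+f(x)\big[\EE\xi(x)-\tfrac12\ell(x)\EE X^2\big]+C_1\varepsilon^3f(x).
\]
The bracket equals $\{(\EE\hat v_k-\Var D_k)\ell(x)-n_k\ell(x)_+\}/(2w_k^2)$, which is nonpositive by (\ref{eq:v}).
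Put $d:=2C_1\varepsilon^3$.
For small $\varepsilon$, (\ref{eq:smooth}) gives $\bar F(x-d)\ge\bar F(x)+df(x)/2$.
So $\EE\bar F(x-\Delta)\le\bar F(x-d)$ for every $x$ and $\by$.
This says that (\ref{eq:c}) holds with the constant $w_kd=2C_1\varepsilon n_k/w_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The weights satisfy
\[
\sum_kw_k^2=\kappa^2M^{3/2},\qquad\sum_k\frac{n_k}{w_k}=\frac{M^{3/4}}\kappa,\qquad\max_k\varepsilon_k=\frac{\sqrt\rho}\kappa\to0.
\]
Since $nL\ge\sum_kS_k-q$,
\[
n(\tau-L)\le\Big(q-\sum_kw_kG_k\Big)-\sum_kB_k-\sum_k(D_k-T_k)+\sum_kc_k.
\]
The law of the first term does not depend on $\by$.
Because $\max_kw_k/(\sum_kw_k^2)^{1/2}=\rho\to0$, that term divided by $\kappa\sigma M^{3/4}$ converges in law to $N(\Phi^{-1}(1-\alpha),1)$, whose $\beta$ quantile is $z$.

Next, $\EE\ell(G_k)=0$ and $\EE\ell(G_k)_+=\int(f')_+=f(0)\le1$.
Hence $-\EE\sum_kB_k\le M^{3/4}/(2\kappa)$.
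We have $\Var B_k\le C\varepsilon_k^2n_k$ and $\Var D_k\le n_k/\gamma$, so the second and third terms have variances $O(n)=o(M^{3/2})$, uniformly in $\by$.
By Lemma~\ref{lem:c}, $\sum_kc_k=o(M^{3/4})$.
Therefore
\[
\limsup\frac{ne_\beta}{M^{3/4}}\le\kappa\sigma z+\frac1{2\kappa}=\sqrt{2z\sigma}=\frac{\sqrt z}{3^{1/4}}(12\sigma^2)^{1/4}.\qedhere
\]
\end{proof}

\section{Proofs of the Extensions}\label{app:ext}

\begin{proof}[Proof of Theorem~\ref{thm:nonrandom}]
Follow the proof of Lemma~\ref{lem:select} in one stratum, with $a=0$.
Let $R'$ be an independent copy of $R$.
Since $v\mapsto v-\psi(v+R')$ is nondecreasing and $S$ is stochastically smaller than $G$, the second inequality in (\ref{eq:chain}) extends to
\[
\EE\psi(S)\le\EE\psi(G+R')\le\EE\psi(S+R')+b.
\]
So $b\ge\EE h(x-S)\ge h(0)\,\PP\{S=x\}$ for every $x$, and $h(0)=\EE|R|/2\ge1/2$.
Without seeds, $S$ is a function of the assignments and responses in the stratum, so it takes at most $4^s$ values.
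Thus $b\ge4^{-s}/2$.

By (\ref{eq:lagrange}) and Lemma~\ref{lem:dual}, there are independent choices $t_k=J_kR_k$ with $\PP\{p_k(t_k)\le u\}\le u$ for all $u$ and $\EE t_k\le-4^{-s}/2$.
The vector $\bt$ is accepted with probability at least $1-\alpha>1-\beta$.
The variable $\sum_kt_k/n$ has mean at most $-4^{-s}/(2s)$ and variance at most $1/n$.
Conclude as in the proof of Theorem~\ref{thm:main}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tailored}]
\emph{1. The upper bound.}
Theorem~\ref{thm:main}(b) holds along every sequence with $K\to\infty$, so it gives margin at most $CK^{1/4}/\sqrt n$ for large $K$, uniformly in $s$.

For the other bound we use randomization to a binary variable, as in Schlag (2008).
Let $\theta(t):=(1+t/s)/2$, and given the data draw $I_k\sim\text{Bernoulli}(\theta(D_k))$.
Unconditionally, $I_k\sim\text{Bernoulli}(\theta(T_k))$.
Set $p_k(t):=\theta(t)$ if $I_k=1$ and $p_k(t):=1$ otherwise; these $P$-values are valid.
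Let
\[
A_{\bt}:=\Big\{p:\ \sum_k\big[\bOne\{p_k\le\theta(t_k)\}-\theta(t_k)\big]\le\sqrt{K/\alpha}\Big\}.
\]
This region is increasing, and has volume at least $1-\alpha$ by Chebyshev's inequality.
Acceptance implies $\sum_k\theta(t_k)\ge\sum_kI_k-\sqrt{K/\alpha}$, so $L\ge(2\bar I-1)-2/\sqrt{\alpha K}$, where $\bar I$ is the mean of the $I_k$.
Since $2\bar I-1$ has mean $\tau$ and variance at most $1/K$, the margin is at most $C/\sqrt K=C\sqrt{s/n}$.

\emph{2. A modified coin model.}
Let $r:=\lfloor s/3\rfloor$.
In each stratum, give $r$ subjects coin responses and no effect.
Independently draw an integer $j$ uniformly from $[-2r,2r]$, and give the other subjects potential outcomes determined by $j$, with total effect $j$.
Apply the two explanations to the first $r$ subjects only.
The totals are then $j$ and $j+R$, where $R$ is a sum of $r$ fair signs, independent of $j$.
As in Lemma~\ref{lem:two}, $U:=p(j)$ and $V:=p(j+R)$ satisfy $\PP\{U\le u\mid j\}\le u$ and $\PP\{V\le u\mid j,R\}\le u$.

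We claim that for large $r$ and all $a\in(0,1]$, there is a choice $t=j+JR$ with
\begin{equation}\label{eq:claim}
\PP\{p(t)\le u\mid t\}\le Q_a(u)\ \text{ for all }u,\qquad
\EE(-JR)\ge c\min(ar,\sqrt{ar}).
\end{equation}
Constants in this claim and its proof are absolute.

\emph{3. The dual problem.}
Apply Lemma~\ref{lem:dual} with $F=\EE(-JR)$ and
$F_{i,u}=\EE[(Q_a(u)-\bOne\{p(t)\le u\})\bOne\{t=i\}]$.
Given multipliers, put
\[
g_i(p):=\sum_u\lambda_{i,u}\big(\bOne\{p\le u\}-Q_a(u)\big),\qquad G_i:=g_i(W),
\]
so that $\EE G_i=-a\Gamma(G_i)$.
The maximized Lagrangian is $\bar b:=-\EE S$, where $S:=\min\{g_j(U),R+g_{j+R}(V)\}$.
It is the average of $b_i:=-\EE(S\mid j=i)$ over $|i|\le2r$.

Given $j=i$, the variable $S$ is stochastically smaller than both $G_i$ and $R+G_{i+R}$.
The first comparison gives $b_i\ge a\Gamma(G_i)\ge0$, so $\EE|G_i|\le(2+a)\Gamma(G_i)\le3b_i/a$.
Arguing as in (\ref{eq:chain}) and using $\EE G_i\le0$, for any $\psi$ with $0\le\psi'\le1$,
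\begin{equation}\label{eq:bi}
b_i\ge\EE\psi(G_i)-\EE\psi(R+G_{i+R}).
\end{equation}

\emph{4. Proof of the claim.}
Take $w:=\sqrt r+\bar b/a$ and
\[
\psi(x):=\frac{x-\sqrt{w^2+x^2}}2,\quad
\varphi(x):=\Big(1-\frac{x^2}{r^2}\Big)_+^3,\quad
\Psi_i(x):=\varphi(i-x)\psi(G_i+x).
\]
Multiply (\ref{eq:bi}) by $\varphi(i)\in[0,1]$, sum over $i$, and reindex the second term by $i+R$, which stays in $[-2r,2r]$.
Let $i$ now be an independent uniform integer in $[-2r,2r]$.
By (\ref{eq:H}), with $r$ in place of $s$,
\[
\bar b\ge\EE\{\Psi_i(0)-\Psi_i(R)\}=-\frac r2\,\EE\Psi_i''(H).
\]
We have $\psi''<0$, $|\psi(x)|\le w+|x|$, $|\varphi'|\le C/r$, and $|\varphi''|\le C/r^2$.
Hence
\[
-\Psi_i''(H)\ge\varphi(i-H)\,|\psi''(G_i+H)|-\frac Cr-\frac{C(w+|G_i+H|)}{r^2}.
\]
Now $\EE|G_i+H|\le3\bar b/a+\sqrt r\le3w$, so $|G_i+H|\le30w$ with probability at least $9/10$.
Since $|H|\le r$, we have $|i-H|\le r/2$ with probability at least $r/(4r+1)\ge1/5$.
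Both events occur with probability at least $1/10$, and then the first term is at least $c/w$.
Therefore
\[
\bar b\ge c_1r/w-C_1(1+w/r).
\]
For a small enough $c_2>0$, it follows that either $w>c_2r$ or $\bar bw\ge c_1r/2$.
For large $r$, the first case gives $\bar b\ge c_2ar/2$.
The second reads $\bar b\sqrt r+\bar b^2/a\ge c_1r/2$, and gives $\bar b\ge c\sqrt{ar}$.
This proves (\ref{eq:claim}).

\emph{5. The lower bound.}
Make the choice (\ref{eq:claim}) independently in each stratum, with $a=(z/2)\sqrt{3/K}$.
Given $\bt$, the selected $P$-values are independent, with distribution functions at most $Q_a$.
By (\ref{eq:mono}) and Lemma~\ref{lem:np}, applied to $A_{\bt}$, for large $K$ the probability that $\bt$ is accepted exceeds $1-\beta$ by a fixed amount.
On acceptance, $n(\tau-L)\ge-\sum_kJ_kR_k$.
The right side has mean at least $c\sqrt n\min(s^{1/2},K^{1/4})$, with $c$ now depending on $z$, and variance at most $n$.
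For large $K$ and $s$, Chebyshev's inequality shows that $n(\tau-L)$ exceeds half that mean with probability greater than $1-\beta$.
The population was drawn independently of $(\bZ,\bomega)$, so the same holds for some fixed population.
\end{proof}

\end{document}
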